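\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Price of Discounting in Processing Networks:\\ A Two-Bottleneck Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization for queueing networks is commonly run with a discount factor $\gamma<1$, although the goal is a small long-run average cost. Existing theory asks the horizon $1/(1-\gamma)$ to exceed the relaxation time, which is of order $(1-\rho_1)^{-2}$ when the busiest station has load $\rho_1$. We prove that the relevant scale is instead $1/((1-\rho_1)(1-\rho_2))$, where $\rho_2$ is the \emph{second} largest load. Beyond this scale, up to a logarithm, discount-optimal policies are stable and asymptotically optimal for the average cost. This holds for all open Markovian multiclass networks and for a wider class of processing networks. Below this scale such policies can be unstable, for every pair of heavy loads. With a single bottleneck, a horizon near the square root of the relaxation time is therefore enough. We also bound the marginal cost of a job uniformly in the discount factor and the load.
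\end{abstract}

\section{Introduction}

Trust-region policy optimization (TRPO) rests on the policy improvement bounds of \cite{KL,Schulman,Achiam}, which become vacuous as $\gamma\to1$. Dai and Gluzman \cite{DG21} repaired this for finite Markov decision processes (MDPs). They replaced the factor $1/(1-\gamma)$ by an ergodicity coefficient that stays bounded, so a large discount factor does no harm. Their bound does not say how large the discount factor has to be before the discounted problem has good solutions in the long run.

This question is pressing for queueing networks, where discounting is used to reduce variance \cite{DG22} and a poor policy has infinite average cost. The general answers compare the horizon with a mixing time \cite{BB,Kakade} or with the span of the relative value function \cite{WWY}. In their worst-case forms, both are infinite for a network. Vanishing-discount arguments \cite{Sennott} apply to networks but give no dependence on the load. The convergence theorem of \cite{GMS} for the average cost avoids discounting and starts from a stable policy.

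Heavy-traffic theory suggests an answer. A bottleneck with spare capacity $\eps_1$ carries a workload of order $1/\eps_1$ and needs time of order $\eps_1^{-2}$ to clear it. Accordingly, the discount rate is scaled as $\eps_1^2$ in \cite{BW,AK,BG,BGH}. For one bottleneck, specially designed policies are known to be asymptotically optimal \cite{BW,AK,DL,Meyn}. These works do not address the steady state of the policy that a discounted optimizer returns.

We determine the horizon that this policy needs. Let $\eps_1\le\eps_2$ be the two smallest spare capacities, and put
\begin{equation}\label{eq:delta}
H:=\frac{\gamma}{1-\gamma},\qquad L:=1+\log\frac{\eps_2}{\eps_1},\qquad \delta:=\frac{L}{H\eps_1\eps_2}.
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that discount-optimal policies are stable once $\delta$ is small, and that their relative excess cost in heavy traffic vanishes with $\delta$. It is non-asymptotic and allows any number of bottlenecks. Theorem \ref{thm:lower} shows that the threshold is sharp up to the factor $L$. For a single bottleneck, a controller that looks somewhat more than $\eps_1^{-1}\log(1/\eps_1)$ steps ahead is thus nearly optimal, although at typical workloads it never sees the network drain. As a consequence, exact TRPO reaches a nearly optimal policy from any initial policy, stable or not, in about $1/(\eps_1\eps_2)$ iterations.

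Two estimates drive the proofs. The first is a network counterpart of the bounded ergodicity coefficient of \cite{DG21}: at typical states, one extra job raises the optimal value by $O(\eps_1^{-2})$ for every $\gamma$. We obtain it by a coupling that needs no knowledge of the optimal policy. The second identifies the normalized optimal value up to the cost of a safety stock. We borrow the workload from \cite{Harrison}, logarithmic safety stocks from \cite{BW,Meyn}, exponential barriers from \cite{Neely}, and drift arguments from \cite{Hajek,ES}. Discounted value functions serve as Lyapunov functions for deterministic systems in \cite{Postoyan}.

\section{Preliminaries}

A \emph{network} is an MDP with state space $\X=\Z_+^d$, a finite action set $\A$, and one-step cost $c\cdot x$, where all $c_i>0$. Action $a$ adds to the state an independent copy of a random vector $\xi^a\in\Z^d$ with mean $v_a$ and Euclidean norm $|\xi^a|\le b$, where $b$ is an integer. The feasible set $\A(x)$ consists of the actions with $x+\xi^a\ge0$ almost surely, and $\A(0)\neq\emptyset$. We write
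$\Gen_af(x):=\E f(x+\xi^a)-f(x)$, and $\Gen_\pi$ for its average under a stationary randomized policy $\pi$.

All actions are feasible when $x\ge b\one$. Moreover, a controlled path $Z_t$ can be reproduced as $x+Z_t$ for any $x\in\X$, using the same actions and increments. We call this \emph{superposition}. We assume throughout:

\begin{itemize}
\item[(A1)] $v_a=\lambda-r_a$, where the arrival rate $\lambda$ is interior to the capacity region $\mathcal C:=\mathrm{conv}\{r_a\}\subset\R^d$.
\item[(A2)] There are $\ell$ and $p>0$ such that, for each $i$, some policy leads from $0$ into $\{x_i\ge1\}$, and some policy leads from the unit vector $e_i$ to $0$, each within $\ell$ steps with probability at least $p$.
\end{itemize}

Write the facet inequalities of $\mathcal C$ as $n_k\cdot r\le h_k$ with $|n_k|=1$. The \emph{spare capacities} $\eps_k:=h_k-n_k\cdot\lambda$ are numbered so that $0<\eps_1\le\eps_2\le\cdots$. With $n:=n_1$, the bottleneck \emph{workload} is $w:=n\cdot x$ and the \emph{idleness} of action $a$ is $\iota_a:=h_1-n\cdot r_a\ge0$. Thus $\Gen_aw=\iota_a-\eps_1$. The main theorem also uses the following condition, which says that the long-run variance of the workload cannot be controlled.

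\begin{itemize}
\item[(A3)] $n\ge0$, and there are $\sigma\ge\sigma_0>0$ and $u\in\R^d$ with $|u_i|\le u_0n_i$, such that $\E(n\cdot\xi^a)^2=\sigma^2+u\cdot v_a$ whenever $\iota_a=0$.
\end{itemize}

Section \ref{sec:interp} verifies (A1)--(A3) for multiclass networks and switches. The letters $C$ (large) and $\kappa$ (small) denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d,b,c,(r_a),\ell,p$ and, where (A3) is used, on $\sigma_0,u_0$. \emph{They never depend on $\lambda$ or $\gamma$.} Note that $\eps_2\le C$.

\subsection{Networks with infinite horizon discounted costs}

Let $\gamma\in[1/2,1)$, so that $H\ge1$. We define
\[
V^\pi(x):=\E_x^\pi\sum_{t\ge0}\gamma^{t+1}c\cdot X_t,\qquad V:=\inf_\pi V^\pi,\qquad U:=V/H,\qquad g(x):=c\cdot x-U(x).
\]
The Bellman equation \cite[Section 6.10]{Puterman} reads $g+\min_{a\in\A(x)}\Gen_aV=0$. Hence, for every policy and bounded stopping time $\tau$,
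\begin{equation}\label{eq:dynkin}
V(x)\le\E_x\Big[\sum_{t<\tau}g(X_t)+V(X_\tau)\Big],
\end{equation}
with equality under an optimal policy. A stationary policy is \emph{$\zeta$-greedy} if $g+\Gen_\pi V\le\zeta$ everywhere. We always take $\zeta\in[0,1]$. The optimal stationary policies are the $0$-greedy ones.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $|V^\pi(x)-Hc\cdot x|\le CH^2$ for every $\pi$. Also $|g|\le CH$, and $g$ is nondecreasing.
\item[(b)] $U$ and $g$ are $C$-Lipschitz.
\item[(c)] There is a random vector $\xi^\circ\in\Z_+^d$ with $|\xi^\circ|\le b\ell$ and $\Prob(\xi_i^\circ\ge1)\ge\kappa$ for all $i$, such that $g+C+\Gen_\circ V\ge0$. We call $\circ$ the \emph{refill action}.
\item[(d)] Let $f$ have polynomial growth and let $K\in\R$. If for each $x$ some $a\in\A(x)\cup\{\circ\}$ satisfies $c\cdot x+\Gen_af-f/H\le K$, then $U\le f/H+K+C$.
\end{itemize}
\end{lemma}

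\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
(a) The bounds follow from $|c\cdot X_t-c\cdot x|\le Ct$. Superposition gives $V(x+z)\le V(x)+Hc\cdot z$ for $z\ge0$, which is the monotonicity of $g$.

(b) Superpose on $x$ the first policy of (A2), stopped on success or after $\ell$ steps. If $p'\ge p$ is its success probability, \eqref{eq:dynkin} and (a) give
$V(x)\le CH+p'V(x+e_i)+(1-p')V(x)$. Hence $|V(x+e_i)-V(x)|\le CH$.

(c) Run the same policy for a uniformly random $i$. Let $\tau\in[1,\ell]$ be its duration and $Z\ge0$ its displacement. By \eqref{eq:dynkin} and (b), $V(x)\le(g(x)+C)\E\tau+\E V(x+Z)$. Let $\xi^\circ$ equal $Z$ with probability $1/\E\tau$, independently of $Z$, and $0$ otherwise.

(d) Under the given actions, $D:=V-f$ satisfies $D(x)\le\gamma(K+C+\E D(x+\xi^a))$. Iterating gives $D\le H(K+C)$.
\end{proof}

We will twice use the following potential. For $s\ge1$ let $\Phi_s(z):=\sum_i\varphi(z_i)$ on $\R^d$, where $\min\varphi=0$ and
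\[
\varphi'(t)=\max\big\{-\Lambda,\ \min\{1,\ (t-b)/s-\Lambda\}\big\}.
\]
The gradient of $\Phi_s$ is bounded and $(1/s)$-Lipschitz. If some $z_i<b$, then $\Gen_\circ\Phi_s(z)\le C-\kappa\Lambda$. We fix the constant $\Lambda\ge1$ large enough that
\begin{equation}\label{eq:phi}
\begin{gathered}
\min_iz_i<b\ \Rightarrow\ \Gen_\circ\Phi_s(z)\le-1,\qquad |\nabla\Phi_s(z)|<1\ \Rightarrow\ |z|\le Cs,\\
|z|-Cs\le\Phi_s(z)\le C(|z|+s).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:g}
If $H\ge\eps_1^{-2}$, then $g(x)\ge\kappa\min\{|x|,\eps_1H\}-C/\eps_1$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:g}}]
The convex hull of the $v_a$ contains the ball of radius $\eps_1$. Let $\Phi=\Phi_s$, where $s$ is a large multiple of $1/\eps_1$. At $x\ge b\one$ some action has $\Gen_a\Phi\le-\eps_1|\nabla\Phi|+\eps_1/2$. Elsewhere we use the refill action. By \eqref{eq:phi}, in all cases $\Gen_a\Phi^2\le C-\kappa\eps_1|x|$. Lemma \ref{lem:basic}(d), with $f$ a large multiple of $\Phi^2/\eps_1$, gives
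$U(x)\le C|x|^2/(\eps_1H)+C/\eps_1$.
So $g(x)\ge c\cdot x/2-C/\eps_1$ for $|x|\le\kappa\eps_1H$. Monotonicity of $g$ covers the remaining states.
\end{proof}

\subsection{Networks with long-run average costs}

Let $\eta^\pi(x):=\limsup_N N^{-1}\E^\pi_x\sum_{t<N}c\cdot X_t$ and $\eta^\pi:=\sup_x\eta^\pi(x)$. A policy is \emph{stable} if $\eta^\pi<\infty$. Let $\eta^*$ be the infimum of $\eta^\pi(x)$ over all initial states and all history-dependent policies.

\begin{lemma}\label{lem:tail}
\begin{itemize}
\item[(a)] $\min U\le\eta^*$.
\item[(b)] Let $\pi$ be $\zeta$-greedy, and suppose that $g-\zeta\ge\kappa\eps_1H$ on $\{U\ge R\}$. Then for each initial state $x_0$ there is a stationary state-action law $\nu$ of $\pi$, with all moments finite, such that $\eta^\pi(x_0)=\E_\nu[c\cdot x]$, $\E_\nu g\le\zeta$, and
\begin{equation}\label{eq:tail}
\E_\nu(U-R-t)^+\le C\eps_1^{-1}e^{-\kappa\eps_1t},\qquad t\ge0.
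\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tail}}]
(a) By \eqref{eq:dynkin}, $\E\sum_{t<N}c\cdot X_t\ge N\min U-\E V(X_N)$. If the average cost is finite, then $\E V(X_N)$ is bounded along a subsequence.

(b) On $\{U\ge R\}$ we have $\Gen_\pi U\le-\kappa\eps_1$, and $U$ has bounded increments. For $F:=\cosh(\theta\eps_1(U-R)^+)$ and a small constant $\theta$, Taylor's formula gives
\[
\Gen_\pi F\le-\kappa\theta\eps_1^2(F-1)+C\theta^2\eps_1^2F\le\kappa\theta\eps_1^2(1-F/2).
\]
So the time averages of $\E F(X_t)$ have upper limit at most $2$. As $F$ grows exponentially, the time-averaged state-action laws are tight and integrate polynomials uniformly. Take a limit $\nu$ along a subsequence attaining $\eta^\pi(x_0)$. It is stationary and $\E_\nu F\le2$, which gives \eqref{eq:tail}. Finally, $\E_\nu\Gen_aV=0$ gives $\E_\nu g\le\zeta$.
\end{proof}

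\section{Bounds on the Price of Discounting}

In a finite weakly communicating MDP, a discount-optimal policy loses at most a constant times $(1-\gamma)$ times the span of the optimal relative value function \cite{WWY}. By duality, the coefficient of \cite{DG21} bounds the span of a policy's value function in terms of the span of the cost. In a network these spans are infinite. Our first result replaces them by a bound per job.

\begin{theorem}\label{thm:lip}
Under (A1)--(A2), for every $\gamma\in[1/2,1)$ and all $x,y\in\X$,
\[
|V(x)-V(y)|\le C|x-y|\Big(\frac1{\eps_1^2}+\frac{|x|+|y|}{\eps_1}\Big).
\]
\end{theorem}

This estimate handles horizons that exceed the relaxation time.

\begin{theorem}\label{thm:long}
Under (A1)--(A2), there is a constant $C_0$ such that, if $H\ge C_0\eps_1^{-2}$, every $\zeta$-greedy policy satisfies $\eta^\pi-\eta^*\le\zeta+C/(H\eps_1^3)$.
\end{theorem}

The main result reaches below the relaxation time. Let $c^*:=\min\{c_i/n_i:n_i>0\}$.

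\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\delta$ be given by \eqref{eq:delta}. There is a constant $\delta_0>0$ such that, if $\delta\le\delta_0$, every $\zeta$-greedy policy $\pi$ is stable and
\begin{equation}\label{eq:main}
\eta^\pi-\eta^*\le\zeta+\frac C{\eps_1}\min\Big\{\delta\log\frac1\delta+\frac{L\eps_1}{\eps_2},\ \frac1{H\eps_1^2}\Big\}\le\zeta+\frac{C\sqrt\delta}{\eps_1}.
\end{equation}
Moreover, $\eta^*\ge c^*\sigma^2/(2\eps_1)-C$. In particular, $\eta^\pi/\eta^*\to1$ whenever $\eps_1\to0$ and $\delta\to0$.
\end{theorem}

We state the consequence for TRPO with exact advantages and a statewise trust region of radius $\varrho\in(0,1)$. Given $\pi_k$, the distribution $\pi_{k+1}(\cdot|x)$ minimizes $\sum_aq(a)\Gen_aV^{\pi_k}(x)$ over distributions $q$ on $\A(x)$ with $\mathrm{TV}(q,\pi_k(\cdot|x))\le\varrho$. The constraint $\mathrm{KL}(\pi_k(\cdot|x)\|q)\le-\log(1-\varrho)$ may be used instead.

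\begin{corollary}\label{cor}
Assume (A1)--(A3), fix $\delta\le\delta_0$, and choose $\gamma$ so that $H=L/(\delta\eps_1\eps_2)$. For any stationary $\pi_0$ and every $k\ge C\varrho^{-1}H\log(2H)$, the policy $\pi_k$ is stable and $\eta^{\pi_k}\le\eta^*+1+C\sqrt\delta/\eps_1$.
\end{corollary}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The contraction step is standard \cite{BR}. Let $T_\pi f:=\gamma(c\cdot x+f+\Gen_\pi f)$ and $T:=\min_\pi T_\pi$. The trust region contains the mixture of $\pi_k$ and a greedy action with weights $1-\varrho$ and $\varrho$. Hence
$T_{\pi_{k+1}}V^{\pi_k}\le(1-\varrho)V^{\pi_k}+\varrho TV^{\pi_k}\le V^{\pi_k}$,
and so $V^{\pi_{k+1}}\le T_{\pi_{k+1}}V^{\pi_k}$. By Lemma \ref{lem:basic}(a), $\sup(V^{\pi_k}-V)\le CH^2(1-\varrho(1-\gamma))^k$. Since $\gamma(g+\Gen_\pi V)=T_\pi V-V\le V^\pi-V$, the policy $\pi_k$ is $1$-greedy for the stated $k$. Now apply Theorem \ref{thm:main}.
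\end{proof}

\subsection{Horizons above the relaxation time}

In this subsection $\eps:=\eps_1$ and $H\ge C_0\eps^{-2}$, where $C_0$ is large. Increasing $C_0$ does not affect the other constants obtained in this range. Define
\[
S:=\big((V-\min V)/\eps+\eps^{-4}\big)^{1/2}.
\]
Let $Y_t$ follow a deterministic stationary optimal policy from $y$. For a stopping time $\tau\le N$, the equality in \eqref{eq:dynkin} and Lemma \ref{lem:g} give
\begin{equation}\label{eq:Y}
\E S(Y_\tau)^2\le S(y)^2+\frac{CN}{\eps^2},\qquad
\E\sum_{t<N}\min\{|Y_t|,\eps H\}\le C\Big(\eps S(y)^2+\frac N\eps\Big).
\end{equation}
If $g(y)>0$, then $g(Y_t)\ge g(y)/2$ for $t\le\kappa g(y)$ by Lemma \ref{lem:basic}(b). The same equality then gives $V(y)-\min V\ge\kappa g(y)^2$. Thus
\begin{equation}\label{eq:gS}
g\le CS.
\end{equation}

For a unit vector $\omega$, call an action $a$ \emph{$\omega$-slack} if $\omega\cdot v_a\ge\min_{a'}\omega\cdot v_{a'}+\kappa_0$. Here $\kappa_0>0$ is the least distance to $\partial\mathcal C$ among those barycenters of subsets of $\{r_a\}$ that are interior to $\mathcal C$. The optimal policy cannot avoid slack actions for long.

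\begin{lemma}\label{lem:wait}
There is a constant $C_1$ such that, if $N:=\lceil C_1S(y)\rceil\le H$, then for each $\omega$ the process $Y$ uses an $\omega$-slack action before time $2N$ with probability at least $1/2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:wait}}]
The barycenter $\bar r$ of the non-slack $r_a$ satisfies $\omega\cdot\bar r>\max_{r\in\mathcal C}\omega\cdot r-\kappa_0$, so it is not interior. Hence these $r_a$ all lie in one facet $k$, and $n_k\cdot v_a\le-\eps$ for every non-slack $a$. Let $M_t$ be the martingale part of $n_k\cdot Y_t$, and let $E$ be the event that no slack action is used before $2N$. On $E$, for each $t<N$,
\[
\eps N\le\min\{|Y_t|,\eps H\}+\min\{|Y_{t+N}|,\eps H\}+|M_{t+N}-M_t|,
\]
where the truncation is allowed because $N\le H$. Summing over $t$ and using \eqref{eq:Y}, we get
$\eps N^2\Prob(E)\le C(\eps S(y)^2+N/\eps+N^{3/2})$.
Since $N\ge C_1S(y)\ge C_1\eps^{-2}$, this gives $\Prob(E)\le C/\sqrt{C_1}\le1/2$ for large $C_1$.
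\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lip}}]
For $H<C_0\eps^{-2}$ the claim follows from Lemma \ref{lem:basic}(b), so let $H\ge C_0\eps^{-2}$. We steer a network started at $y+z$ until it meets the optimal one started at $y$. Put $D(y,z):=(V(y+z)-V(y))^+$, $\Phi:=\Phi_s$, and
\[
\Psi(0):=0,\qquad\Psi(z):=A+e^{\theta\Phi(z)}\ \ (z\ne0),\qquad W:=(S^2+K^2\eps^{-4})^{1/2}.
\]
The constants $s,\theta,A,K$ will be chosen in this order. Note that $|z|\le C\sqrt{\Psi(z)}$. By Lemma \ref{lem:basic}(b),
\[
\Gamma:=\sup\Big\{\frac{D(y,z)}{\sqrt{\Psi(z)}\,W(y)}:\ y,\ y+z\in\X,\ z\neq0\Big\}<\infty.
\]
For each such $(y,z)$ we construct a random pair $(y',z')$ with
\begin{equation}\label{eq:step}
\begin{gathered}
D(y,z)\le C|z|S(y)+\E D(y',z'),\\
\E\Psi(z')\le(1-\kappa)\Psi(z),\qquad \E W(y')^2\le(1+C/K)W(y)^2,
\end{gathered}
\end{equation}
where $C$ and $\kappa$ do not depend on $K$.

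\emph{Case 1: some $z_i<b$.} Take $y'=y$ and $z'=z+\xi^\circ$. The first inequality follows from Lemma \ref{lem:basic}(b,c) and \eqref{eq:gS}. By \eqref{eq:phi}, $\E\Phi(z')\le\Phi(z)-1$.

\emph{Case 2: $z\ge b\one$ and $|\nabla\Phi(z)|<1$.} Here $|z|\le C$. Keep $y'=y$. By superposition and (A2), try to remove the jobs of $z$ one at a time, stopping at the first failure. This takes at most $C$ steps and ends at $y+z'$, where $|z'|\le C$ and $\Prob(z'=0)\ge\kappa$. The first inequality follows from \eqref{eq:dynkin}, \eqref{eq:gS} and Lemma \ref{lem:basic}(b).

\emph{Case 3: $z\ge b\one$ and $|\nabla\Phi(z)|\ge1$.} Let $N=\lceil C_1S(y)\rceil$. If $N>H$, then $D\le CH|z|\le C|z|S(y)$, and $(y',z')=(y,0)$ satisfies all of \eqref{eq:step}. Otherwise let $\tau$ be the first time that $Y$ uses an $\omega$-slack action, where $\omega=\nabla\Phi(z)/|\nabla\Phi(z)|$. Until time $\tau\wedge2N$ the second network copies the actions and increments of $Y$. If $\tau<2N$, both take one more step, in which the second network uses an action minimizing $\omega\cdot v_a$. This action is feasible because $z\ge b\one$. Let $y'$ and $y'+z'$ be the final states.

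Subtracting the Bellman equality of $Y$ from the Bellman inequality of the second network shows that each joint step costs at most $c\cdot z$. Hence $D(y,z)\le2Nc\cdot z+\E D(y',z')$. For large $s$, Lemma \ref{lem:wait} gives
\[
\E\Phi(z')-\Phi(z)\le\Prob(\tau<2N)(-\kappa_0+2b^2/s)\le-\kappa_0/4 .
\]
The bound on $W$ follows from \eqref{eq:Y} and $W^2\ge2KS\eps^{-2}$.

It remains to check the bound on $\Psi$. In Case 1, and in Case 3 with $N\le H$, the increment of $\Phi$ is bounded and has mean at most $-\kappa$. For small $\theta$ we get $\E e^{\theta\Phi(z')}\le(1-\kappa)e^{\theta\Phi(z)}$, and therefore $\E\Psi(z')\le(1-\kappa/(1+A))\Psi(z)$. In Case 2, $\E\Psi(z')\le(1-\kappa)A+C\le(1-\kappa/2)\Psi(z)$ for large $A$. This proves \eqref{eq:step}.

The Cauchy--Schwarz inequality now gives $\Gamma\le C+\sqrt{(1-\kappa)(1+C/K)}\,\Gamma$. For large $K$ we conclude that $\Gamma\le C$. For neighboring states $x,y$ this means $S(x)^2-S(y)^2\le CS(y)/\eps$, so $S(x)-S(y)\le C/\eps$. At a minimizer $y^*$ of $V$, the Bellman equation gives $g(y^*)\le0$. Hence $|y^*|\le C/\eps$ by Lemma \ref{lem:g}, and $S(y^*)=\eps^{-2}$. Therefore, for all $x,y$,
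\begin{equation}\label{eq:S}
|S(x)-S(y)|\le C|x-y|/\eps,\qquad S(x)\le C(\eps^{-2}+|x|/\eps).
\end{equation}
The theorem follows from $V(x)-V(y)=\eps(S(x)^2-S(y)^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:long}}]
By Lemma \ref{lem:g}, Lemma \ref{lem:tail}(b) applies with $R=C\eps H$. Let $\nu$ be a law that it provides. Lemma \ref{lem:g} and \eqref{eq:S} give $\Gen_\pi S^2\le C\eps^{-2}-\kappa\min\{S,H\}$. In one step $S$ changes by at most $C/\eps\le CS$. Hence for $j=3,4$,
\[
\Gen_\pi S^j\le\tfrac j2S^{j-2}\big(\Gen_\pi S^2+C\eps^{-2}\big)\le\tfrac j2S^{j-2}\big(C\eps^{-2}-\kappa\min\{S,H\}\big).
\]
The left side has $\nu$-mean zero, and $(S+S^2/H)\min\{S,H\}\ge S^2$. It follows that
$\E_\nu S^2\le C\eps^{-2}(\E_\nu S+\E_\nu S^2/H)$.
For large $C_0$ this gives $\E_\nu S^2\le C\eps^{-4}$. By Lemma \ref{lem:tail},
\[
\E_\nu[c\cdot x]=\E_\nu g+\E_\nu U\le\zeta+\min U+\eps\,\E_\nu S^2/H\le\zeta+\eta^*+C/(H\eps^3).\qedhere
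\]
\end{proof}

\subsection{Horizons down to the two-bottleneck scale}

We now assume (A3). The nonzero $\iota_a$ are bounded below, so for every action
\begin{equation}\label{eq:var}
\E(n\cdot\xi^a)^2=\sigma^2+u\cdot v_a+O(\iota_a).
\end{equation}
We split the cost as $c\cdot x=c^*w+\hat c\cdot x$, where $\hat c:=c-c^*n\ge0$. Fix an index $j$ with $\hat c_j=0$, so that $n_j>0$. The range left to treat is
\begin{equation}\label{eq:range}
\eps_2\ge C_*\eps_1,\qquad \frac{C_*L}{\eps_1\eps_2}\le H\le\frac{\eps_2}{\eps_1^3}.
\end{equation}
The constant $C_*\ge C_0$ is chosen last, and the constants in estimates under \eqref{eq:range} do not depend on it.

Let $m>0$ solve $\eps_1/m+\sigma^2/(2m^2)=1/H$, and let $R_0:=\eps_1H+1/\eps_1$. Then $\eps_1H\le m\le CR_0$ and $H\le Cm^2$. Since $1\le L\le\eps_2/\eps_1$, each of the quantities
\begin{equation}\label{eq:small}
\frac1m,\qquad\frac{L}{\eps_2m},\qquad\frac1{\eps_1H},\qquad\frac{L}{\eps_1\eps_2H},\qquad\frac{R_0}{\eps_2H},\qquad\frac1{\eps_2^2H}
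\end{equation}
tends to zero uniformly over \eqref{eq:range} as $C_*\to\infty$. Define
\[
\chi(x):=\exp\Big(-\frac{n\cdot x}m-\frac{u\cdot x}{2m^2}\Big),\qquad\text{so that}\quad e^{-2w/m}\le\chi\le e^{-w/(2m)}.
\]
The term containing $u$ cancels the action-dependent part of the variance. Indeed, Taylor's formula and \eqref{eq:var} give $\Gen_a\chi/\chi=1/H-\iota_a/m+O(\iota_am^{-2}+m^{-3})$. Hence
\begin{equation}\label{eq:chi}
Hm\,\Gen_a\chi=m\chi-H\iota_a\chi\,(1+O(1/m))+O(1),\qquad a\in\A.
\end{equation}

\begin{lemma}\label{lem:key}
Under \eqref{eq:range},
$\ g(x)\ge c^*\big(\eps_1H-m\chi(x)\big)+\kappa\min\{\hat c\cdot x,\eps_2H\}-CL/\eps_2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
We apply Lemma \ref{lem:basic}(d) to a function that describes keeping a safety stock $B$ in every buffer and all other work in buffer $j$. Let $\beta:=\kappa_1\eps_2$ and $\theta:=\kappa_2\beta\le1$, with small constants $\kappa_1,\kappa_2$. Let $B:=\theta^{-1}\log(C_2H\theta^2)$, with a large constant $C_2$. By \eqref{eq:range} and \eqref{eq:small}, $1\le H\theta^2\le e^{3L}$, so $b+b\ell\le B\le CL/\eps_2$. Define $G(x):=\sum_i\psi_i(x_i)$, where
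\[
\psi_i(t):=\begin{cases}
\theta^{-3}\big(e^{\theta(B-t)}-1-\theta(B-t)\big),&t\le B,\\[2pt]
\hat c_iH\int_0^{t-B}\big(1-e^{-s/(\beta H)}\big)\,ds,&t\ge B.
\end{cases}
\]
Each $\psi_i$ is nonnegative, convex and continuously differentiable, with $\psi_i'\le\hat c_iH$. Direct computation gives
\begin{equation}\label{eq:psi}
\hat c_it-\psi_i(t)/H=\hat c_iB+\beta\psi_i'(t)\quad(t\ge B),\qquad \psi_i(t)/H\le C_2/\theta\quad(0\le t\le B).
\end{equation}
Within distance $b$ of $t$ we have $\psi_i''\le C(\theta|\psi_i'(t)|+1/\theta)$, with $C$ independent of $\kappa_1,\kappa_2$. So for small $\kappa_2$,
\begin{equation}\label{eq:G}
\Gen_aG\le v_a\cdot\nabla G+\beta\|\nabla G\|_1+C/\eps_2,\qquad a\in\A.
\end{equation}
Set $\alpha:=C_3B/m$ with a large constant $C_3$. By \eqref{eq:small} we may assume $\alpha\le1$. Let
\[
f:=c^*H\big(w+(1+\alpha)m\chi\big)+G,\qquad \mathcal R_a:=c\cdot x+\Gen_af-f/H+c^*\eps_1H.
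\]
We claim that at each $x$ some $a\in\A(x)\cup\{\circ\}$ has $\mathcal R_a\le CL/\eps_2$.

\emph{Interior states.} Let $x\ge b\one$. By \eqref{eq:chi}, \eqref{eq:psi} and \eqref{eq:G},
\begin{equation}\label{eq:res}
\mathcal R_a\le c^*H\iota_a\big[1-(1+\alpha)(1-C/m)\chi\big]+v_a\cdot\nabla G+2\beta\|\nabla G\|_1+CL/\eps_2 .
\end{equation}
If $w<B\|n\|_1$, then $\chi\ge1-CB/m$, and the bracket is nonpositive for large $C_3$.

We choose a drift $v$. Start with $v_i=2\beta$ if $x_i<B$ and $v_i=-2\beta$ otherwise, so that $v\cdot\nabla G=-2\beta\|\nabla G\|_1$. If $n\cdot v<-\eps_1$, increase $v_j$ until $n\cdot v=-\eps_1$. If $n\cdot v>-\eps_1$ and $w\ge B\|n\|_1$, pick $i$ with $n_i>0$ and $x_i\ge B$, and decrease $v_i$ until $n\cdot v=-\eps_1$. Neither change increases $v\cdot\nabla G$, because $\psi_j'\le0$ and $\psi_i'(x_i)\ge0$.

Now $n\cdot v\ge-\eps_1$, and $|v|\le C(\beta+\eps_1)\le\eps_2$ for small $\kappa_1$ and large $C_*$. Thus $\lambda-v$ satisfies every facet inequality of $\mathcal C$, and $v$ is the drift of a mixture of actions. This is the step at which $\eps_2$ enters. The mixture has mean idleness $n\cdot v+\eps_1$, which is zero unless $w<B\|n\|_1$. Averaging \eqref{eq:res} over the mixture proves the claim at $x$.

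\emph{Boundary states.} If some $x_i<b$, use the refill action. It does not increase $\chi$ or $\psi_i$, and it increases the other terms of $f$ by at most $CH$. By \eqref{eq:psi}, $c\cdot x-f/H\le CB+CH$. Hence
\[
\mathcal R_\circ\le CB+CH-\kappa|\psi_i'(b)|\le CB+CH-\kappa(C_2e^{-b}-1)H,
\]
with $C,\kappa$ independent of $C_2$. For large $C_2$ the claim follows.

Lemma \ref{lem:basic}(d) gives $U\le f/H-c^*\eps_1H+CL/\eps_2$. Since $\alpha m\le CL/\eps_2$,
\[
g\ge c^*(\eps_1H-m\chi)+\hat c\cdot x-G/H-CL/\eps_2.
\]
Finally, \eqref{eq:psi} gives $\hat c_it-\psi_i(t)/H\ge\kappa\hat c_i\min\{t,\eps_2H\}-C/\eps_2$ for all $t\ge0$. We sum this over $i$, using that the nonzero $\hat c_i$ are bounded below.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Every stationary state-action law $\nu$ with finite moments has $\E_\nu v_a=0$. By \eqref{eq:var}, it follows that
\begin{equation}\label{eq:stat}
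\E_\nu\iota_a=\eps_1,\qquad\E_\nu(n\cdot\xi^a)^2=\sigma^2+O(\eps_1).
\end{equation}
The identity $\E_\nu\Gen_aw^2=0$ then gives $\E_\nu[c\cdot x]\ge c^*\E_\nu w\ge c^*\sigma^2/(2\eps_1)-C$. We apply this to the laws in the proof of Theorem \ref{thm:long}, with $\zeta=0$ and $H\to\infty$. This proves the lower bound on $\eta^*$. In Steps 1--4 we assume \eqref{eq:range}.

\emph{Step 1: stability.} We have $m\chi\le\eps_1H/4$ when $w\ge2m\log(4m/(\eps_1H))$, and this threshold is at most $8m^2/(\eps_1H)\le CR_0$. If instead $\hat c\cdot x$ exceeds a large multiple of $R_0$, then the term $\kappa\min\{\hat c\cdot x,\eps_2H\}$ in Lemma \ref{lem:key} exceeds $c^*m$, by \eqref{eq:small}. In both cases Lemma \ref{lem:key} and \eqref{eq:small} give $g-\zeta\ge c^*\eps_1H/2$. So this bound holds whenever $c\cdot x\ge CR_0$. The lemma also gives $U\le c\cdot x+CR_0$. Thus Lemma \ref{lem:tail}(b) applies with $R=CR_0\le\eps_2H/8$. Let $\nu$ be a law that it provides.

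\emph{Step 2: idleness.} With the constant of Lemma \ref{lem:key}, put
\[
q:=g-c^*(\eps_1H-m\chi)+CL/\eps_2\ \ge\ \kappa\min\{\hat c\cdot x,\eps_2H\}.
\]
Integrating \eqref{eq:chi}, and using \eqref{eq:stat} and $\eps_1H\le m$, we get $\E_\nu[\eps_1H-m\chi]=H\,\E_\nu[\iota_a(1-\chi)]+O(1)$. Since $\E_\nu g\le1$,
\begin{equation}\label{eq:idle}
\E_\nu q+c^*H\,\E_\nu[\iota_a(1-\chi)]\le CL/\eps_2 .
\end{equation}
Both terms on the left are nonnegative.

\emph{Step 3: work held in expensive buffers.} If $\hat c\cdot x\le\eps_2H$, then $\hat c\cdot x\le Cq$. Otherwise we use $\hat c\cdot x\le g+U\le q+c^*\eps_1H+U$ and $c^*\eps_1\le\eps_2/4$ to get $\hat c\cdot x\le2q+2(U-\eps_2H/4)^+$. By \eqref{eq:idle} and \eqref{eq:tail},
\[
\E_\nu[\hat c\cdot x]\le CL/\eps_2+C\eps_1^{-1}e^{-\kappa\eps_1\eps_2H}\le CL/\eps_2+C\delta/\eps_1.
\]

\emph{Step 4: workload.} Under every policy $\E[n\cdot X_t]\ge w-\eps_1t$, so $U\ge c^*(w-\eps_1H)$. By \eqref{eq:tail} there is a level $\bar w$ with
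\[
m\le\bar w\le CR_0+C\eps_1^{-1}\log(1/\delta),\qquad \E_\nu(w-\bar w)^+\le C\delta/\eps_1.
\]
Let $F'(w)=\min\{w,\bar w\}$, so that $F''\le1$. From $\E_\nu\Gen_aF(w)=0$ and \eqref{eq:stat},
\[
\eps_1\E_\nu\min\{w,\bar w\}\le\sigma^2/2+C\eps_1+\E_\nu[\iota_a\min\{w,\bar w\}].
\]
Since $\min\{w,\bar w\}\le C\bar w(1-\chi)$, the last term is at most $C\bar w\delta\eps_1$ by \eqref{eq:idle}. We combine this with Step 3 and the identity $\delta\eps_1H=L/\eps_2$ to obtain
\begin{equation}\label{eq:upper}
\eta^\pi\le\frac{c^*\sigma^2}{2\eps_1}+\frac{CL}{\eps_2}+\frac{C\delta\log(1/\delta)}{\eps_1}.
\end{equation}

\emph{Step 5: all horizons.} Take $\delta_0\le\min\{1/e,\,1/(C_0C_*)\}$. Under \eqref{eq:range}, the bound given by the first entry of the minimum in \eqref{eq:main} follows from \eqref{eq:upper}. The bound given by the second follows from Theorem \ref{thm:long} if $H\ge C_0\eps_1^{-2}$. Otherwise it follows from the first, because the first entry is bounded.

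If \eqref{eq:range} fails, then $\eps_2<C_*\eps_1$ or $H>\eps_2/\eps_1^3\ge C_*\eps_1^{-2}$. In both cases Theorem \ref{thm:long} applies, and the second entry is at most $C_*$ times the first. The last inequality in \eqref{eq:main} holds because the product of $L\eps_1/\eps_2$ and $1/(H\eps_1^2)$ equals $\delta$.
\end{proof}

\section{Interpretation of $1/(\eps_1\eps_2)$}\label{sec:interp}

We first identify $\eps_1$ and $\eps_2$ in standard models. Consider a uniformized open multiclass network with preemption and idling, as in \cite{DG22}, with service rates $\mu_i$ and routing matrix $P$. Suppose that every class can be reached from an arrival stream whose rate is bounded below. Then (A2) holds. An action is the indicator vector $a$ of the classes in service, and $r_a=Ma$ for the invertible matrix $M=(I-P^T)\,\mathrm{diag}(\mu)$. Each station contributes a facet, whose spare capacity is a fixed multiple of one minus its load. The other facets stay at a distance bounded below. Hence $\eps_k$ is of order $1-\rho_k$ for $k=1,2$, where $\rho_1\ge\rho_2$ are the two largest loads ($\rho_2=0$ for a single station).

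In heavy traffic the nearest facet belongs to a station. Then $n_i\ge0$ is proportional to the mean work that a class $i$ job still requires there. We have $\E(n\cdot\xi^a)^2=\sum_i\lambda_in_i^2+s\cdot a$ for a fixed nonzero vector $s\ge0$, with $s_i=0$ whenever $n_i=0$. Substituting $a=M^{-1}(\lambda-v_a)$ gives (A3) with $u=-M^{-T}s$. Indeed, a class with $n_i=0$ leads only to such classes, so $u_i=0$. Outside heavy traffic, $\eps_1$ and $\eps_2$ are of order one and Theorem \ref{thm:long} gives \eqref{eq:main} directly. Input-queued switches with at least two ports, and independent Bernoulli arrivals whose rates are bounded below, are covered in the same way with $u=0$.

The role of the second bottleneck can be described informally. A safety stock that is replenished at speed $\eps_2$ must grow by about $1/\eps_2$ jobs to halve the rate at which the bottleneck starves. A discounted controller values a unit of starvation at about $H$. It therefore accepts starvation at rate $1/(H\eps_2)$, and the network is stable only if this is less than $\eps_1$. The next theorem shows that this behavior really occurs.

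Consider two stations in tandem, with $c=(1,2)$ and $0<s_1\le s_2\le1/16$. At most one event occurs in each step. A working station completes a job with probability $\mu=1/4$. A job arrives at buffer 1 with probability $\mu-s_2$, and at buffer 2 with probability $s_2-s_1$. Either station may idle. The loads are $1-4s_1$ downstream and $1-4s_2$ upstream. We have $\eps_1=s_1/\sqrt2$ and $\eps_2=s_2$, and (A1)--(A3) hold with absolute constants.

\begin{theorem}\label{thm:lower}
Let $\pi$ be any discount-optimal stationary policy of this network.
\begin{itemize}
\item[(a)] If $H\le\kappa/(s_1s_2)$, then $\eta^\pi(x)=\infty$ for every $x$.
\item[(b)] If $H\ge1/(s_1s_2)$, then $\eta^\pi-\eta^*\ge\kappa/(Hs_1^2s_2)-CL/s_2$.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
A network at $x$ can imitate one at $x+e_2$, idling station 2 when necessary. Hence $V(x)<V(x+e_2)$, and $\pi$ works at station 2 whenever $x_2\ge1$. Together with Lemma \ref{lem:basic}(a), this gives $D(x):=V(x)-V(x-e_1+e_2)\le H$ for $x_1\ge1$.

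Let $\beta:=1+(s_2-s_1)/\mu$ and $Z_k:=1+\beta+\dots+\beta^k$, with $Z_k:=0$ for $k<0$. Let $N$ be the least integer with $\sum_{k<N}Z_k\ge H$, and put $\psi(x):=\sum_{k<N-x_2}Z_k$. For any action that works at station 2 when possible,
\begin{equation}\label{eq:tandem}
\Gen_a\psi\ge\mu\one\{x_2\le N\}-\mu Z_N\one\{x_2=0\},
\end{equation}
with equality if station 1 works. Minimality of $N$ gives $N(N-1)/2<H$ and
$Z_{N-1}=N+(\beta-1)\sum_{k<N-1}Z_k\le N+4s_2H$. Hence $Z_N\le C(\sqrt H+s_2H)$.

Let $\Gamma:=\sup(D-\psi)^+\le H$. If $x_2=0$, then $D\le\psi$. If $x_2\ge1$, couple the events of an optimal network at $x-e_1+e_2$ with those of a network at $x$ that works at both stations. After one step the two either coincide or differ as before. Therefore $D(x)\le\gamma(-1+\psi(x)+\mu+\Gamma)$. This gives $\Gamma\le\gamma\Gamma$, so $\Gamma=0$, and then $D<0$ for $x_2\ge N$. Thus $\pi$ idles station 1 whenever $x_2\ge N$.

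Suppose that $\eta^\pi(x_0)<\infty$. By tightness and Fatou's lemma, $\pi$ has a stationary law $\nu$ with $\E_\nu[c\cdot x]\le\eta^\pi(x_0)$. Let $J:=x_1+x_2$. Balancing level crossings of $J$ gives
$(\mu-s_1)\nu(J=k)=\mu\,\nu(J=k+1,\,x_2\ge1)$ for $k\ge0$.
Summing these identities, iterating them, and summing them with weights $k+1$, we obtain in turn
\begin{equation}\label{eq:cross}
\nu(x_2=0)=4s_1,\qquad\nu(J=k)\le4s_1,\qquad s_1\E_\nu J=\mu-s_1+\mu\,\E_\nu[J;x_2=0].
\end{equation}
Level crossings of $x_2$ give $\nu(x_2=k)\le4s_1\beta^k$ and $\nu(x_2>N)\le(s_2-s_1)/\mu\le1/4$. Integrating \eqref{eq:tandem} now yields $4s_1Z_N\ge3/4$. For small $\kappa$ this contradicts $H\le\kappa/(s_1s_2)$, which proves (a).

For (b) we may assume that $\eta^\pi<\infty$. We may also assume $H\le s_1^{-2}$ and $s_2\ge2C_*s_1$, since otherwise the claimed bound is negative for large $C$. Then $Z_N\le Cs_2H$ and $\beta^N=1+(\beta-1)Z_{N-1}\le Ce^{2L}$, so $N\le CL/s_2$. The product rule gives
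\[
\Gen_\pi(J\psi)\ge J\,\Gen_\pi\psi-s_1\psi-Z_{N-x_2}.
\]
Here $\psi\le NZ_N$. Also $\E_\nu Z_{N-x_2}\le4s_1(N+1)Z_N$, because $\beta^kZ_{N-k}\le Z_N$. By \eqref{eq:cross}, $\nu(J<1/(16s_1))\le1/2$, so $\E_\nu[J;x_2\le N]\ge1/(64s_1)$. Integrating the last display and using \eqref{eq:tandem}, we get $\E_\nu[J;x_2=0]\ge\kappa/(s_1Z_N)-Cs_1N$. By \eqref{eq:cross},
\[
\eta^\pi\ge\E_\nu J\ge\frac\mu{s_1}+\frac\kappa{Hs_1^2s_2}-\frac{CL}{s_2}.
\]
In this network $c^*\sigma^2/(2\eps_1)=\mu/s_1-1/2$. So \eqref{eq:upper}, applied at the horizon $\eps_2/\eps_1^3$, gives $\eta^*\le\mu/s_1+CL/s_2$.
\end{proof}

Thus the horizon in Theorem \ref{thm:main} is the best possible over networks, up to the factor $L$. The excess cost in \eqref{eq:main} is also sharp up to logarithms for $H\le\kappa/(L\eps_1^2)$. We do not know whether $L$ can be removed from the threshold, and we have not tracked how the constants grow with the size of the network.

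\end{document}
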